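\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title[]{Giant Components of Randomized Near Neighbor Graphs in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sample $n$ uniform points in $[0,1]^d$ and let every point link to each of its $K$ nearest neighbors with probability $p$. Linderman, Mishne, Kluger \& Steinerberger showed that, for fixed $d$, the choice $K=c_d\log n$ and $Kp=c_d'\log\log n$ produces a component of size $n-o(n)$. We prove that $Kp\to\infty$ is enough, at any speed, and that the dimension $d\ge2$ may be an arbitrary function of $n$. The same holds if every point picks just two of its $K$ nearest neighbors and $K\to\infty$. For $Kp\to\lambda$ we find the size of the giant component on both sides of the dimension $\log(n/K)/\log\log n$. There the threshold for its existence drops from $\lambda=1/2$ to $\lambda=0$.
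\end{abstract}

\maketitle

\section{Introduction and Main Results}

\subsection{Introduction.}
We study the following problem.
\begin{quote}
Each of $n$ random points in $[0,1]^d$ links to a few random points among its $K$ nearest neighbors. How many links, and how large a $K$, put almost all points into one component? How does the answer depend on $d$?
\end{quote}
In the plane, the full $K$-nearest neighbor graph becomes connected when $K$ is of order $\log n$ \cite{bbsw}. Linderman, Mishne, Kluger \& Steinerberger \cite[Theorem 2]{lmks} showed that most of these edges can be dropped. If $d$ is fixed and every point links to each of its $c_{d,1}\log n$ nearest neighbors with probability $c_{d,2}\log\log n/\log n$, then with high probability there is a component of size $n-o(n)$.

More is known when the candidates are the points within a given radius. The closest result is due to Broutin, Devroye \& Lugosi \cite{bdl}. On the two-dimensional torus, suppose every point makes at least one choice and $1+\eps$ choices on average, among far more than $\log n$ candidates. Then there is a component of size $n-o(n)$. For independent edges in a fixed dimension, Penrose \cite{pen93} showed that the critical mean degree tends to $1$ as the radius grows (see also \cite{bjr}), and he identified the density of the giant component in the plane \cite{pen22}. Percolation as $d\to\infty$ has been studied for Poisson processes on all of $\mathbb R^d$ \cite{hm,mps,pen96}. Those results concern the existence of an infinite cluster, and they do not see the boundary, which dominates a finite sample in high dimension. Finally, two choices per vertex in an arbitrary graph leave $O(n)$ edges between components \cite{cc}. This does not give a giant component here, since in the setting of \cite{lmks} the full graph can be cut into small pieces by removing $o(n)$ edges.

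\subsection{Randomized Near Neighbors in Every Dimension.}
Take $n$ independent uniform points in $[0,1]^d$ and let $K<n$. The \emph{list} of a point consists of its $K$ nearest neighbors. Every point independently draws a number distributed as $\xi_n\in\{0,\dots,K\}$ and sends arcs to a uniformly random subset of its list of that size. Components are formed without regard to direction, and $S_n$ is the size of the largest one. The model of \cite{lmks} is the \emph{Bernoulli model}, in which $\xi_n$ is Binomial$(K,p)$.

Let $\theta(\xi)$ be the survival probability of a Galton--Watson process with offspring $\xi$. For Poisson offspring of mean $\lambda$ we write $\vartheta(\lambda)$; this is the largest root of $1-\vartheta=e^{-\lambda\vartheta}$.

\begin{thm}[A giant component in every dimension]\label{thm1}
Let $d=d(n)\ge2$ be arbitrary and let $K\to\infty$. If $\xi_n$ converges in distribution to $\xi$ and $\E\xi>1$, then with high probability
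$$S_n\ge(\theta(\xi)-o(1))\,n.$$
\end{thm}

\begin{corollary}\label{cor1}
Let $d=d(n)\ge2$ be arbitrary and let $K\to\infty$.
\begin{enumerate}
\item In the Bernoulli model, $S_n=n-o(n)$ with high probability if and only if $Kp\to\infty$.
\item Fix $\eps\in(0,1]$. If every point makes one choice, and a second one with probability $\eps$, then $S_n=n-o(n)$ with high probability.
\end{enumerate}
\end{corollary}

Thus both $\log n$ and $\log\log n$ in the theorem of \cite{lmks} can be replaced by any divergent sequences, and the dimension need not be fixed. In (2) there are about $(1+\eps)n$ edges, while any graph with such a component needs $n-o(n)$. The case $d=1$ must be excluded: if $K$ grows slowly enough, gaps crossed by no edge cut the interval into short pieces.

\subsection{A Critical Dimension.}
When $Kp$ stays bounded, the size of the giant component does depend on the dimension.

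\begin{thm}[The size of the giant component]\label{thm2}
In the Bernoulli model let $K\to\infty$ and $Kp\to\lambda\in(0,\infty)$. Fix $\eps>0$ and put $d_*=\log(n/K)/\log\log n$. Then, in probability,
$$\frac{S_n}{n}\longrightarrow
\begin{cases}
\vartheta(2\lambda)&\text{if }2\le d\le(1-\eps)d_*,\\
1-e^{-\lambda}&\text{if }d\ge(1+\eps)d_*\text{ and }K\le\sqrt n.
\end{cases}$$
\end{thm}

Below $d_*$ the answer is that of an Erd\H{o}s--R\'enyi graph with the same mean degree, so a giant component exists exactly when $\lambda>1/2$. Above $d_*$ it exists for every $\lambda>0$. Since $1-\vartheta(\lambda)\sim e^{-\lambda}$ as $\lambda\to\infty$, the bound of Theorem \ref{thm1} on the missing fraction is asymptotically the best one valid in all dimensions.

\subsection{The Big Picture.}
A partition into cells as small as the neighbor distance loses factors exponential in $d$, so we argue differently. A new point can only rarely merge two large clusters. On the other hand, if two large clusters shared the cube, the isoperimetric inequality would force a substantial interface between them, where a new point could merge them. This works as long as $(n/K)^{1/d}$ is at most a power of $\log n$. Otherwise we cut the cube into pieces of that kind and glue them along a planar grid.

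Several ingredients are classical. Holding back randomness to merge clusters is the sprinkling method of Ajtai, Koml\'os \& Szemer\'edi \cite{aks}, and our count of mergers is in the spirit of \cite{akn,bk}. The comparison with a branching random walk follows \cite{hm,pen96}, and the final gluing is a block argument as in \cite{lmks}. The second half of Theorem \ref{thm2} is caused by \emph{hubs}, a small set of points that fill almost all lists. This phenomenon goes back to Newman, Rinott \& Tversky \cite{nrt}; see also \cite{rni}. We prove the quantitative form that we need.

\section{Applications}

\subsection{Sparse affinity graphs.}
The experiments in \cite{lmks} link every point to two of its near neighbors, a choice not covered by the theorem there. For uniform data, Corollary \ref{cor1} gives the following.
\begin{quote}
For every $\eps>0$ there is $K_0$ such that, for all $d\ge2$ and all $n>K\ge K_0$, two random choices among the $K$ nearest neighbors give $S_n\ge(1-\eps)n$ with probability at least $1-\eps$.
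\end{quote}
Indeed, a sequence of counterexamples with $K\to\infty$ would contradict the corollary. So neither the number of links nor the depth of the neighbor search has to grow with $n$ or $d$.

\subsection{Further outlook.}
Randomized near neighbors have recently been used for sparse attention \cite{pcm}, where a fixed budget per point is essential. Our results support such a budget for uniform data. They give no useful numerical value of $K_0$ and no bound on the spectral gap.

\section{Proof of Theorem 1}

\subsection{Setup.}\label{setup}
The lemmas below serve both theorems. In them the $n$ points are uniform in an axis-parallel box $\Omega$ of volume $1$ with sides in $[1/2,2]$. Let $L$ be any number with $|L-\log n|\le1$, and put $\ell=(K/n)^{1/d}$. Until \S\ref{outline} we assume
$$d\ge2,\qquad K\to\infty,\qquad \xi_n\to\xi\text{ in distribution},\qquad\PP(\xi\ge2)>0,\qquad \ell\ge L^{-5}.$$
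Set
$$M=e^{(\log L)^2},\qquad\delta=M^{-1/4},\qquad k=\lceil(\log L)^3\rceil,\qquad t=L^{-30}.$$
We call $K$ \emph{large} if $K\ge M$, and then put $s=M^{1/2}$. Otherwise $K$ is \emph{small} and $s=M^3$. Since $d=\log(n/K)/\log(1/\ell)$,
\begin{equation}\label{smallK}
K\text{ small}\quad\Longrightarrow\quad d\ge(1-o(1))\frac{L}{5\log L}\quad\text{and}\quad n^{-2}\ge L^{-12d}.
\end{equation}
Fix $\eta\in(0,1)$. We work in one of three cases, each with its own constant $\theta>0$.

\smallskip
\noindent\textbf{Case I.} $\ell\le L^{-1-\eta}$. Either $\E\xi>1$ and $\theta=\theta(\xi)$, or we are in the Bernoulli model with $Kp\to\lambda\in(1/2,\infty)$ and $\theta=\vartheta(2\lambda)$. The second variant is called \emph{two-sided}.

\noindent\textbf{Case II.} $\Omega=[0,1]^d$, $\E\xi>1$, and either $K$ is large or $\ell\le L^{-1/2}$. Here $\theta=\theta(\xi)$.

\noindent\textbf{Case III.} $\Omega=[0,1]^d$, $K\le\sqrt n$ and $\ell\ge L^{-1+\eta}$. Here $\theta=1$.
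\smallskip

In Case I, let $\Omega^\circ$ be the box of locations at distance at least $1/L$ from $\partial\Omega$. Its volume is $1-o(1)$ because $d=O(L/\log L)$. In the other cases $\Omega^\circ=\Omega$. In Case I with $\ell\le L^{-2}$, an arc $v\to w$ is \emph{admissible} if $B(v,|v-w|)\subset\Omega$. In all other situations every arc is admissible. Let $G$ be the graph formed by the chosen arcs that are admissible.

The \emph{short list} of a point consists of its $K-1$ nearest neighbors. Every point is independently \emph{reserved} with probability $\delta$. Let $G^-\subset G$ consist of the unreserved points and those arcs between them whose head is on the short list of their tail. A point is \emph{big} if it lies in a component of $G^-$ with at least $s$ vertices.

For a location $x$, let $N(x)$ be the set of the $K-1$ sample points nearest to $x$, and let $\rho_j(x)$ be the distance to the $j$th nearest. In probabilities and expectations, $x$ is uniform in $\Omega^\circ$ and independent of everything else. A quantity is \emph{negligible} if it is $O(L^{-A})$ for every $A$, and an event is negligible if its probability is. Constants $c,C>0$ never depend on $n$, $d$ or $K$, and $n$ is always assumed large.

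\subsection{A Merging Lemma.}
Let $Z(x)$ count the pairs $\{y,y'\}\subset N(x)$ of big points that lie in different components of $G$ and for which arcs $x\to y$ and $x\to y'$ would be admissible.

\begin{lemma}\label{merge}
$\E\int_\Omega Z(x)\,dx\le CK^2/(\delta s)$. This is at most $CK^2M^{-1/4}$ for large $K$ and at most $CM^{-3/4}$ for small $K$.
\end{lemma}

\begin{proof}
Add a uniform point $x\in\Omega$ to the sample. Each old list either stays the same or has its last entry replaced by $x$. If the replaced entry had been chosen, redirect that arc to $x$. Let $x$ make its own choices and be reserved with probability $\delta$. The admissible arcs form a graph $G^+$ with the law of the model on $n+1$ points, and
$$G^-\subset G^+-x\subset G.$$
A \emph{core} is a component of the unreserved part of $G^+$ with at least $s$ vertices. Call $v$ \emph{pivotal} if it is reserved and adjacent to two cores that lie in different components of $G^+-v$. Put the reserved vertices back one at a time. Every pivotal vertex lowers the number of components containing a core, so there are at most $(n+1)/s$ pivotal vertices. By exchangeability, $x$ is pivotal with probability at most $1/s$.

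If $x$ is reserved and chooses a pair counted by $Z(x)$, then it is pivotal. Given the old configuration and $x$, this has probability at least $\delta\,\PP(\xi_n\ge2)Z(x)/\binom K2$.
\end{proof}

\subsection{Volumes of balls.}
For $x\in\Omega$ let $F_x(r)=|B(x,r)\cap\Omega|$. By the Brunn--Minkowski inequality $F_x^{1/d}$ is concave. Hence $\log F_x$ is concave and $F_x(r)/r^d$ is nonincreasing. The volume $\omega_d$ of the unit ball satisfies $2\le\sqrt d\,\omega_d^{1/d}\le5$. This and an inscribed cube give
\begin{equation}\label{vol}
F_x(r)^{1/d}\le 5r/\sqrt d\quad\text{for all }r,\qquad F_x(r)^{1/d}\ge r/\sqrt d\quad\text{for }r\le\sqrt d/2.
\end{equation}

\begin{lemma}\label{balls}
\emph{(a)} If $r\le\sqrt d/20$ and $0\le u\le9$, then $F_x((1+u)r)\ge(1+u/9)^dF_x(r)$.

\emph{(b)} If $F_x(r)\ge\max(n^{-2},L^{-12d})$ and $u\ge0$, then $F_x(r+u)\le e^{L^{13}u}F_x(r)$.
\end{lemma}

\begin{proof}
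By \eqref{vol} we have $F_x(10r)^{1/d}\ge2F_x(r)^{1/d}$, and (a) follows by concavity. If $d\le L$, then (b) follows from $F_x(r+u)\le e^{du/r}F_x(r)$ and $r\ge\sqrt d\,L^{-12}/5$.

Let $d>L$. Then we are not in Case I, so $\Omega=[0,1]^d$. By \eqref{vol} we have $r\ge c\sqrt d$, and we may assume $r\le\sqrt d$. Take $y$ uniform in $\Omega$. Form $\tilde y$ by replacing each $y_i$ with $(x_i+y_i)/2$, independently with probability $d^{-1/2}$. Each $\tilde y_i$ has density $1\pm d^{-1/2}$, so the square of the density of $\tilde y$ has integral $(1+1/d)^d\le e$.

Given $y$, the decrease $|y-x|^2-|\tilde y-x|^2$ is a sum of independent terms in $[0,1]$, and it has mean $\frac34|y-x|^2/\sqrt d$. If $r/2\le|y-x|\le r$, Chebyshev's inequality therefore gives $|\tilde y-x|\le r-c$ with probability at least $1/2$. If $|y-x|<r/2$, this is automatic. By Cauchy--Schwarz,
$$F_x(r)/2\le\sqrt{eF_x(r-c)}.$$
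So $\log F_x(r)-\log F_x(r-c)\le\log(4en^2)\le3L$. By concavity, the slope of $\log F_x$ to the right of $r$ is at most $CL$.
\end{proof}

\subsection{A Hub Lemma.}

\begin{lemma}\label{hub}
In Case III there is a deterministic set $H\subset\Omega$ of volume at most $e^{-L^c}$ such that $\E\,\#(N(x)\setminus H)\le Ke^{-L^c}$. Moreover, the expected number of points of $N(x)$ that are neither big nor reserved is at most $Ke^{-L^c}$.
\end{lemma}

\begin{proof}
For $\beta>0$ let $\kappa_\beta(x,\cdot)$ be the probability density on $\Omega$ proportional to $e^{-\beta|y-x|^2}$, and put $\sigma(\beta)=d\min(\beta^2,\beta^{-1/2})$. We first find hubs for these product kernels and then compare them with balls.

\emph{Product kernels.} We have $\int\kappa_\beta(x,y)\,dx=\prod_ih_\beta(y_i)$, where
$$h_\beta(v)=\int_0^1\frac{e^{-\beta(u-v)^2}}{z_\beta(u)}\,du,\qquad z_\beta(u)=\int_0^1e^{-\beta(u-w)^2}dw.$$
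We claim that
\begin{equation}\label{hell}
1-\int_0^1\sqrt{h_\beta}=\frac12\int_0^1\big(\sqrt{h_\beta}-1\big)^2\ge c\min(\beta^2,\beta^{-1/2}).
\end{equation}
Since $z_\beta(u)>z_\beta(0)$ for $0<u<1$, we have $h_\beta(0)<1$. By continuity, \eqref{hell} holds on compact ranges of $\beta$. For small $\beta$ it follows from $h_\beta(v)=1-\beta\big((v-\frac12)^2-\frac1{12}\big)+O(\beta^2)$. As $\beta\to\infty$, dominated convergence shows that $h_\beta(v/\sqrt\beta)$ tends to the function defined like $h_1$ with $[0,\infty)$ in place of $[0,1]$. That function is again continuous and less than $1$ at $0$, so Fatou's lemma gives \eqref{hell} for large $\beta$.

Let $H_\beta=\{y:\prod_ih_\beta(y_i)\ge1\}$. Both $|H_\beta|$ and $\int_{\Omega\setminus H_\beta}\prod_ih_\beta(y_i)\,dy$ are at most $(\int\sqrt{h_\beta})^d\le e^{-c\sigma(\beta)}$.

\emph{Comparison with balls.} Put $\alpha=LK/n$. Fix $x$, define $u_0$ by $F_x(\sqrt{u_0})=\alpha$, and let $B_x=B(x,\sqrt{u_0})\cap\Omega$. The function $u\mapsto\log F_x(\sqrt u)$ is concave. Its right derivative $\beta_0$ at $u_0$ satisfies $0<\beta_0\le d/(2u_0)\le13\ell^{-2}$, by \eqref{vol}. Choose $\beta$ in the grid $\{(1-1/L)^j:j\in\mathbb Z\}$ with $\gamma:=1-\beta/\beta_0\in[1/L,2/L]$.

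For uniform $y$, the variable $U=F_x(|y-x|)$ is uniform on $[0,1]$, and concavity gives $e^{-\beta_0(|y-x|^2-u_0)}\le\alpha/U$. Therefore
$$\int_\Omega e^{-\beta(|y-x|^2-u_0)}dy\le\E(\alpha/U)^{1-\gamma}=\alpha^{1-\gamma}/\gamma\le e^2L\alpha,$$
and so
\begin{equation}\label{dom}
1_{B_x}(y)\le e^2L\alpha\,\kappa_\beta(x,y).
\end{equation}
If $\beta\le1$, then \eqref{dom} gives $n^{1/3}\le\int\kappa_\beta(x,y)^2dy\le(1+C\beta^2)^d$, so $\sigma(\beta)\ge cL$. If $\beta>1$, then $\sigma(\beta)\ge d\ell/4$, and $d\ge L/(3\log L)$ in Case III. Either way $\sigma(\beta)\ge L^{\eta/2}$.

Let $H$ be the union of the $H_\beta$ over all grid values with $\sigma(\beta)\ge L^{\eta/2}$. Every dyadic range of $\sigma$ contains $O(L)$ grid values, so $\sum e^{-c\sigma(\beta)}\le e^{-L^c}$. This bounds $|H|$, and \eqref{dom} gives $n\,\E|B_x\setminus H|\le e^2L^2Ke^{-L^c}$. By Chernoff's bound, $N(x)\subset B_x$ except with probability $e^{-L}$. The first statement follows after decreasing $c$.

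\emph{Hubs are big.} Regard $x$ as an additional sample point. Call a point \emph{popular} if it is on at least $Ks^2$ of the $n+1$ short lists. The unpopular points in $H$ occupy on average at most $Ks^2(n+1)|H|$ entries of these lists. By exchangeability, $N(x)$ contains on average at most $Ks^2|H|$ of them.

A popular point stays on at least $Ks^2-1$ short lists when $x$ is removed. The owner of each of these lists is unreserved and chooses it with probability at least $c/K$, independently. So an unreserved popular point is big except with probability $e^{-cs^2}$. Since $L\le s^2\le e^{6(\log L)^2}$, the second statement follows.
\end{proof}

\subsection{A Tree Lemma.}\label{treesec}
Let $a=L^{-1/4}$. Put $\Delta=4\max(K,M)$ in Case I, and $\Delta=e^{10ad}$ in Case II with $K$ small. Define $R$ by $n\omega_dR^d=\Delta$. In both situations $d\le L$ and, using \eqref{smallK}, $R\le C\sqrt d\,\ell$. The part of $B(0,R)$ where a given coordinate exceeds $u$ lies in a ball of radius $\sqrt{R^2-u^2}$. Hence a uniform vector $V\in B(0,R)$ satisfies
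\begin{equation}\label{cap}
\PP\big(\max_i|V_i|>u\big)\le2d\,e^{-cu^2/\ell^2},
\end{equation}
and the same holds for any smaller ball.

We record some consequences in Case I. Call a vector \emph{tame} if all its coordinates are at most $1/(4kL)$ in absolute value. By \eqref{cap}, $V$ is tame except with probability $e^{-L^\eta}$. A walk of $k+2$ tame steps from $\Omega^\circ$ stays at distance at least $1/(2L)$ from $\partial\Omega$. At such locations $v$ we have $nF_v(R)\ge\Delta/2$. In particular, $N(x)\subset B(x,R)$ outside a negligible event. An arc of length at most $R$ is admissible if its tail is within $(k+2)R$ of $\Omega^\circ$, because $R\le CL^{-3/2}$ when $\ell\le L^{-2}$. This covers all arcs used in the next three lemmas. Finally, define $r_0\le R$ and a symmetric set $T$ by
\begin{equation}\label{defT}
n\omega_dr_0^d=K-K^{2/3},\qquad T=\{\text{tame vectors in }B(0,r_0)\}.
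\end{equation}
Then $n|T|=(1-o(1))K$.

Let $\Gamma$ be the graph on $x$ and the sample in which points at distance at most $R$ are adjacent.

\begin{lemma}\label{tree}
Let $K$ be small, in Case I or II. The following hold outside a negligible event.
\begin{enumerate}
\item[(a)] The vertices within $k+2$ steps of $x$ induce a tree in $\Gamma$.
\item[(b)] Each such vertex $v$ has $nF_v(R)\ge2M$ and is adjacent to at least $M$ sample points.
\item[(c)] If $y,y'$ are distinct neighbors of $x$ with midpoint $z$, then $|z-w|^2\ge|z-y|^2+R^2/5$ for every other sample point $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{smallK}, $e^{-cd}$ is negligible and $\Delta^{O(k)}=e^{o(d)}$. Let $V_1,V_2,\dots$ be independent and uniform in $B(0,R)$. For $j\ge2$,
\begin{equation}\label{return}
\PP(|V_1+\dots+V_j|\le R)\le2^{-d}+(15/16)^{d/2}.
\end{equation}
Indeed, $|V_1+\dots+V_{j-1}|\le R/2$ has probability at most $2^{-d}$, and two balls of radius $R$ with centers at least $R/2$ apart meet inside a ball of radius $R\sqrt{15/16}$.

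If (a) fails, there is a path $x=v_0,v_1,\dots,v_j$ with $j\le2k+4$ such that $v_j$ is adjacent to some $v_i$ with $i\le j-2$. By \eqref{return}, the expected number of such paths is at most $Ck^2\Delta^{2k+4}e^{-cd}$.

For (c), note that $|V_1-V_2|>3R/2$ forces $\langle V_1,V_2\rangle<-R^2/8$, which has probability at most $(63/64)^{d/2}$. So the expected number of pairs with $|z-y|>3R/4$ is at most $\Delta^2e^{-cd}$. The expected number of triples with $|z-w|\le0.9R$ is at most $\Delta^3\,0.9^d$. As $0.81-9/16>1/5$, this proves (c).

For (b) it suffices to bound $F_v(R)$. Indeed, by Chernoff's bound, all points with $nF_v(R)\ge2M$ are adjacent to at least $M$ sample points, except with probability $(n+1)e^{-cM}$. In Case I, the expected number of paths from $x$ with at most $k+2$ steps, not all tame, is at most $Ck^2\Delta^{k+2}e^{-L^\eta}$. This is negligible, and the bound follows.

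In Case II, outside a negligible event at most $5ad$ coordinates of $x$ are within $2a$ of $\{0,1\}$. The number of coordinates with $|v_i-x_i|>a$ is at most $(k+2)^2R^2/a^2\le Ck^2dL^{-1/2}\le ad$. So at most $6ad$ coordinates of $v$ are within $a$ of $\{0,1\}$. We have $v+V\in\Omega$ if $\max|V_i|\le a$ and $V$ points inwards in those coordinates. The signs of the $V_i$ are independent and uniform given their absolute values, so \eqref{cap} gives $nF_v(R)\ge2^{-6ad-1}\Delta\ge2M$.
\end{proof}

\subsection{A Growth Lemma.}
For large $K$ put $m=\lfloor K/8\rfloor$. For small $K$ put $m=\lfloor L\rfloor$ in Cases I and II, and $m=1$ in Case III.

\begin{lemma}\label{growth}
With high probability $N(x)$ contains at least $(\theta-o(1))K$ big points. Outside a negligible event, at least $\theta m/2$ of the $m$ points nearest to $x$ are big.
\end{lemma}

\begin{proof}
In Case III this follows from Lemma \ref{hub} and Markov's inequality, since $\delta$ and $Me^{-L^c}$ are negligible.

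In Cases I and II fix $\eps\in(0,\theta/10)$. Let $\zeta_0$ be Poisson$(2\lambda)$ in the two-sided variant and $\xi$ otherwise. Let $\zeta$ equal $\min(\zeta_0,b)$ with probability $1-1/b$ and $0$ otherwise. Fix the integer $b$ so large that $\E\zeta>1$ and $\theta(\zeta)>\theta-\eps$. Any variable whose truncation at $b$ is close enough in law to $\min(\zeta_0,b)$ stochastically dominates $\zeta$. A surviving Galton--Watson tree with offspring $\zeta$ grows exponentially, and $\log s=o(k)$. So such a tree has at least $s$ vertices within $k$ generations with probability at least $\theta-\eps$.

Call the $\max(K-1,m)$ points nearest to $x$ \emph{seeds}. We will discard a negligible event and, if $K$ is large, at most $K/L$ seeds. We then show that the unreserved seeds in any given group of at most $2L$ seeds are roots of independent $\zeta$-trees in $G^-$, each followed for $k$ generations or until it has $s$ vertices.

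\emph{Large $K$, Case II.} Condition on all positions and explore from the seeds of the group in turn. At each vertex inspect $b$ of its arcs at random, or all of them if there are fewer. Keep the heads that are on its short list, unreserved, and not seen before; the seeds of the group count as seen. Only $O(Ls)=o(K)$ points are ever seen. So, given the past, the number of heads kept is uniformly close in law to $\min(\xi,b)$, and we can thin it to $\zeta$.

\emph{Large $K$, Case I.} By Chernoff's bound and a union bound, outside a negligible event every sample point has at most $K-1$ others within distance $r_0$. Likewise, every sample point $v$ with $v+T\subset\Omega$ has $(1-o(1))K$ others in $v+T$. By Markov's inequality, outside a negligible event there are at most $K/L$ seeds $y$ with $y-x$ not tame. Discard these, and explore as above using only steps in $T$.

In the two-sided variant, test instead the unseen points $w\in v+T$ for an arc in either direction, stopping after $b$ successes. Each of $v,w$ is on the short list of the other, and no pair is tested twice. So the tests succeed independently with probability $2p-p^2$, and the offspring is close in law to $\min(\zeta_0,b)$.

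\emph{Small $K$, not two-sided.} Condition on positions satisfying Lemma \ref{tree}, and root the tree at $x$. The seeds are children of $x$. The short list of a vertex at depth at most $k+1$ consists of its children, except possibly for its parent. Following arcs to unreserved children therefore gives the required trees.

\emph{Small $K$, two-sided.} Turn the sample into a Poisson process of intensity $n$ by adding or deleting on average at most $\sqrt n$ random points. By counting paths from $x$ to these points, this alters $\Gamma$ within $k+2$ steps of $x$ with probability at most $n^{-1/2}\Delta^{O(k)}=n^{-1/2+o(1)}$.

Consider $k+2$ generations of the branching random walk from $x$ in which the children of $v$ form a Poisson process of intensity $n$ on $B(v,R)$. The breadth-first exploration of $\Gamma$ is obtained from it by deleting, with their descendants, the particles that land outside $\Omega$ or in a ball explored earlier. Outside a negligible event all steps are tame and, by \eqref{return}, no two particles are within distance $R$ unless they are parent and child. Then nothing is deleted, so we may work with the branching random walk.

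Call a particle \emph{regular} if it is unreserved and has at most $K-2$ children within distance $r_0$. This has probability $1-o(1)$, independently for different particles. A regular parent and a regular child within distance $r_0$ are on each other's short lists. So they are adjacent in $G^-$ with probability $2p-p^2$. Following such edges from the regular seeds gives independent Galton--Watson trees whose offspring law tends to Poisson$(2\lambda)$. Here we use the regular seeds in place of the unreserved ones.

\emph{Conclusion.} In every case, the indicators of being big within a group dominate independent Bernoulli variables of mean $\theta-2\eps$. For $j\in\{m,K-1\}$, split the remaining seeds among the $j$ nearest into groups of size between $\min(j,L/2)$ and $2L$. The fraction of big points in a group is below $\theta-3\eps$ with probability at most $e^{-c\min(j,L)}$. By Markov's inequality, at least $(\theta-5\eps)j$ of the $j$ nearest points are big, except with probability $Ce^{-c\min(j,L)}$ plus a negligible term.
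\end{proof}

\subsection{A Uniqueness Lemma.}

\begin{lemma}\label{unique}
There is a component $D$ of $G$, chosen without reference to $x$, such that with high probability all but $o(K)$ of the big points of $N(x)$ lie in $D$.
\end{lemma}

\begin{proof}
We construct a set $W\subset\Omega^\circ$ and a component $D(x)$ for each $x\in W$ such that
\begin{enumerate}
\item[(i)] $\PP(x\notin W)=o(t)$;
\item[(ii)] for $x\in W$, all but $o(K)$ of the big points of $N(x)$ lie in $D(x)$;
\item[(iii)] $D(x)=D(x')$ whenever $x,x'\in W$ and $|x-x'|\le t$.
\end{enumerate}
This is enough. The uniform distribution $\mu$ on $\Omega^\circ$ is a $1$-Lipschitz image of the standard Gaussian measure. By the Gaussian isoperimetric inequality \cite{borell}, the $t$-neighborhood of a set $A$ has measure at least $\Phi(\Phi^{-1}(\mu(A))+t)$, where $\Phi$ is the normal distribution function. By (i), $\mu(\Omega^\circ\setminus W)=o(t)$ with high probability. Suppose that no level set of $D(\cdot)$ has measure $1-\eps$ or more, for a small fixed $\eps$. Then the level sets can be grouped into two sets, each of measure at least $\eps/3$. By (iii), the $t$-neighborhood of one misses the other, so $\mu(\Omega^\circ\setminus W)\ge c_\eps t$. Hence with high probability the largest level set has measure $1-o(1)$, and we let $D$ be its component.

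\emph{Large $K$.} Let $W$ be the set of $x$ such that all arcs from $x$ to $N(x)$ are admissible, at least $\theta m/2$ of the $m$ nearest points are big, and
$$Z(x)\le K^2/L,\qquad\rho_m(x)+2t\le\rho_{K-1}(x).$$
Each condition fails with negligible probability. For the first three use \S\ref{treesec}, Lemma \ref{growth} and Lemma \ref{merge}. For the last, choose $r$ with $F_x(r)=K/(4n)$. Lemma \ref{balls}(b) gives $F_x(r+2t)\le K/(2n)$, and Chernoff's bound applies to both balls.

Let $D(x)$ be the component containing the most big points of $N(x)$. If $j$ of these points lie elsewhere, then $Z(x)\ge j\theta m/4$. So $j\le CK/L$, which is (ii). In (iii), the $m$ points nearest to $x'$ are within $\rho_m(x)+2t$ of $x$. So $N(x)\cap N(x')$ contains at least $cK$ big points, and (ii) gives $D(x)=D(x')$.

\emph{Small $K$.} Let $\rho(x)$ be the distance to the nearest big point, and let $D(x)$ be the component of that point. Let $W$ be the set of $x$ such that all arcs from $x$ to $N(x)$ are admissible, $Z(x)=0$, $\rho(x)\le\rho_m(x)$, and
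\begin{equation}\label{star}
\text{all big points within distance $\rho(x)+2t$ of $x$ lie in $D(x)$.}
\end{equation}
If $N(x)$ contains a big point, it contains the nearest one, so $Z(x)=0$ gives (ii). In (iii), the big point nearest to $x'$ is within $\rho(x)+2t$ of $x$, so \eqref{star} applies. As before, the first three conditions fail with negligible probability. It remains to show that, with these in force, \eqref{star} fails with probability $o(t)$.

In Case III we have $\rho=\rho_1$. Outside a negligible event $n^{-2}\le F_x(\rho_1)\le L/n$. By \eqref{smallK} and Lemma \ref{balls}(b), the shell between the radii $\rho_1$ and $\rho_1+2t$ then has volume at most $CtL^{14}/n$. Given $x$ and its nearest point, the other points are independent and uniform outside $B(x,\rho_1)$. So the shell contains two or more of them with probability at most $Ct^2L^{28}=o(t)$. Otherwise all points in \eqref{star} belong to $N(x)$, and $Z(x)=0$ gives \eqref{star}.

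In Cases I and II the points in \eqref{star} need not belong to $N(x)$, so we move $x$ towards them. Define $r_1,r_2$ by $F_x(r_1)=t/(Ln)$ and $F_x(r_2)=4L/n$. Call $x$ \emph{typical} if the conclusions of Lemma \ref{tree} hold and
$$r_1\le\rho_1(x),\qquad\rho_m(x)+2t\le r_2.$$
The first inequality fails with probability at most $t/L$. The second fails with negligible probability, by Chernoff's bound and Lemma \ref{balls}(b) at volume $2L/n$. For typical $x$, Lemma \ref{tree}(b) gives $r_2\le R$. Lemma \ref{balls}(a) then gives $r_2\le(1+C\log L/d)r_1$, so $r_2^2-r_1^2\le C_1R^2\log L/d$ for a constant $C_1$.

Suppose that \eqref{star} fails at a typical $x$ with $\rho(x)\le\rho_m(x)$. Then $B(x,r_2)$ contains big points $y,y'$ from different components. Let $z$ be their midpoint, and put
$$\gamma=6C_1\log L/d=o(1),\qquad x'=(1-\gamma)x+\gamma z.$$
A difference of squared distances is affine in the base point. By Lemma \ref{tree}(c), every other sample point $w$ therefore satisfies
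\begin{align*}
|x'-w|^2-|x'-y|^2&=(1-\gamma)\big(|x-w|^2-|x-y|^2\big)+\gamma\big(|z-w|^2-|z-y|^2\big)\\
&\ge-(r_2^2-r_1^2)+\gamma R^2/5>0.
\end{align*}
The same holds with $y'$ in place of $y$. So $y,y'$ are the two points nearest to $x'\in\Omega$, and they are counted by $Z(x')$. For a fixed pair $\{y,y'\}$, the map $x\mapsto x'$ is a homothety with Jacobian $(1-\gamma)^d\ge L^{-C}$. Summing over pairs, the set of such $x$ has volume at most $L^C\int_\Omega Z$. Its expectation is negligible by Lemma \ref{merge}.
\end{proof}

\begin{corollary}\label{count}
In Case I, with high probability there are at least $(\theta-o(1))n$ big points, and all but $o(n)$ of the big points lie in one component of $G$.
\end{corollary}

\begin{proof}
By \eqref{defT}, the number of sample points in $x+T$, divided by $K$, tends to $1$ in mean square. With high probability all these points belong to $N(x)$. So they form a set that differs from $N(x)$ in $o(K)$ points on average. A sample point at distance at least $2/L$ from $\partial\Omega$ belongs to $x+T$ for a set of $x\in\Omega^\circ$ of volume exactly $|T|$. On average only $o(n)$ sample points are closer to $\partial\Omega$. Hence
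$$\E\max_A\Big|\frac{\#A}n-\frac1K\int_{\Omega^\circ}\#(A\cap N(x))\,dx\Big|\to0,$$
where $A$ ranges over all subsets of the sample. Apply this to the big points and to the big points outside $D$, using Lemmas \ref{growth} and \ref{unique}.
\end{proof}

\subsection{Outline of the Proof.}\label{outline}
We return to the original graph on $[0,1]^d$, with $L=\log n$. By passing to subsequences, we may assume that $\ell\ge L^{-4}$ for all $n$ or that $\ell<L^{-4}$ for all $n$.
\begin{enumerate}
\item If $\ell\ge L^{-4}$, we set a few points aside and count how many attach to $D$.
\item If $\ell<L^{-4}$, we cut the cube into smaller cubes to which Corollary \ref{count} applies.
\item We join the components of these cubes along a planar grid.
\end{enumerate}

\subsection{Step 1.}
Let $\ell\ge L^{-4}$ and $j=\lfloor\sqrt K\rfloor$. Among the first $n-j$ points, keep an arc $v\to w$ if $w$ is one of the $K-j$ nearest neighbors of $v$ among these points. All those neighbors are on the original list of $v$. We obtain our model with parameters $n-j$ and $K-j$, and with a number of choices that still converges to $\xi$. It is independent of the positions and choices of the last $j$ points. Along subsequences it falls under Case II, or under Case III with $\eta=1/2$. Let $D$ be the component given by Lemma \ref{unique}.

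By Lemmas \ref{growth} and \ref{unique}, with high probability all but $o(j)$ of the last $j$ points have at least $(\theta-o(1))K$ points of $D$ on their lists. Their choices are independent. So with high probability at least $(q-o(1))j$ of them send an arc to $D$, where $q=1-\E(1-\theta)^\xi$.

By exchangeability, we may regard the last $j$ points as a uniformly random $j$-element subset $Y$ of the vertices. Summing variances over the components $A$ of the whole graph gives
$$\E\sum_A\Big(\frac{\#(A\cap Y)}j-\frac{\#A}n\Big)^2\le\frac1j.$$
Hence $S_n\ge(q-o(1))n$ with high probability. In Case II we have $q=\theta(\xi)$. In Case III we have $q=\PP(\xi\ge1)\ge\theta(\xi)$.

\subsection{Step 2.}
Let $\ell<L^{-4}$, and let $\theta$ be either of the constants in Case I. The function $g(u)=u(\log K+d\log(1/u))^3$ satisfies $g(\ell)=\ell L^3<1<g(1)$. Choose $u\in(\ell,1)$ with $g(u)=1$. Then $L^{-3}\le u\le(\log K)^{-3}$, so $J=\lfloor u/\ell\rfloor\to\infty$. Cut $[0,1]^d$ into $J^d$ equal cubes, and put $n'=n/J^d$ and $L'=\log n'$. Then
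$$(K/n')^{1/d}=J\ell=(1+o(1))(L')^{-3}.$$

Encode the choices of each point as a random set of ranks in $\{1,\dots,K\}$, and reserve points as in \S\ref{setup}, with $L'$ in place of $L$. Let $Q$ be a small cube, or the union of two that share a face. Build the graph $G_Q$ and its big points from the points in $Q$ alone, again with the parameter $L'$, keeping only arcs $v\to w$ with $B(v,|v-w|)\subset Q$. Such an arc has the same rank in every larger box. So $G_Q$ is a subgraph of the original graph, and a point that is big for a cube is big for every double cube containing that cube.

For a cube $Q$, let $D_Q$ be the component of $G_Q$ with the most big points. Fix $\eps\in(0,\theta)$. Call the bond between adjacent cubes $Q,Q'$ \emph{open} if
\begin{enumerate}
\item both cubes contain more than $K$ points, and $D_Q$ and $D_{Q'}$ each contain at least $(\theta-\eps)n'$ big points;
\item some component of $G_{Q\cup Q'}$ misses fewer than $(\theta-\eps)n'$ of the big points of $Q\cup Q'$.
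\end{enumerate}
The component in (2) then meets both $D_Q$ and $D_{Q'}$, so these are connected in the original graph.

Suppose for a moment that the sample is a Poisson process of intensity $n$. Then bonds without common cubes are independent. With high probability a given cube contains $(1+o(1))n'$ points. Conditionally on such counts, cubes and double cubes rescaled to volume $1$ fall under Case I, with $\ell\le(L')^{-2}$. Corollary \ref{count} holds along every sequence of such counts. So a bond is closed with probability at most some $\pi=o(1)$.

On a region of volume $v\le1/2$, the law of our $n$-point sample has density at most
$$\max_i\frac{\PP(\mathrm{Poisson}((1-v)n)=i)}{\PP(\mathrm{Poisson}(n)=n)}\le C$$
with respect to the Poisson process. Hence $i$ disjoint bonds that cover at most half of the cubes are all closed with probability at most $C\pi^i$.

\subsection{Step 3.}
Take a Hamilton path in each of the grids $\{1,\dots,J\}^{\lfloor d/2\rfloor}$ and $\{1,\dots,J\}^{\lceil d/2\rceil}$. Their product is a planar $A\times B$ grid that spans all cubes. Since $d\ge2$, we have $J\le A\le B\le A^2$. We use only its bonds. They split into four matchings, so any $i$ of them include $\lceil i/10\rceil$ disjoint ones. As $i\le2AB$, these cover at most half of the cubes. Thus $i$ given bonds are all closed with probability at most $C\pi^{i/10}$.

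If two given cubes are not joined by an open path, they are separated by a minimal cut of closed bonds. Its dual is a cycle or a path from boundary to boundary. A cut of length $i<A$ cannot join opposite sides, so it cuts off a set of diameter $O(i)$ containing one of the two cubes. There are at most $Ci^23^i$ such cuts. For $i\ge A$ there are at most $CAB\,3^i\le Ci^33^i$ cuts in all. So the two cubes are separated with probability at most
$$C\sum_{i\ge1}i^33^i\pi^{i/10}=o(1).$$
Hence with high probability one open cluster contains $(1-o(1))J^d$ cubes, and $S_n\ge(1-o(1))(\theta-\eps)n$. Since $\eps$ was arbitrary, Theorem \ref{thm1} follows. \qed

\begin{proof}[Proof of Corollary \ref{cor1}]
If $\xi\ge1$ and $\E\xi>1$, then $\theta(\xi)=1$, which gives (2). If $Kp\to\infty$, let every point with more than two arcs keep two of them at random, and apply Theorem \ref{thm1} with $\xi=2$. Conversely, a point that is on $i$ lists is isolated with probability $(1-p)^{K+i}$, and the average of $i$ over the sample is $K$. By Jensen's inequality, the expected number of isolated points is at least $n(1-p)^{2K}$. This is at least $cn$ along any subsequence on which $Kp$ is bounded.
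\end{proof}

\section{Proof of Theorem 2}

With $L=\log n$ we have $\ell=L^{-d_*/d}$.

\subsection{Below the critical dimension.}
Here $\ell\le L^{-1-\eps}$. The lower bound is trivial for $\lambda\le1/2$. For $\lambda>1/2$ use the two-sided variant of Case I. Corollary \ref{count} if $\ell\ge L^{-4}$, and Steps 2 and 3 otherwise, give $S_n\ge(\vartheta(2\lambda)-o(1))n$ with high probability. It is therefore enough to show $\E S_n\le(\vartheta(2\lambda)+o(1))n$.

Take $\Omega^\circ$, $r_0$ and $T$ as in Case I. The estimates $|\Omega^\circ|=1-o(1)$ and $n|T|=(1-o(1))K$ did not use the lower bound on $\ell$. Consider the ordered pairs of sample points $(v,w)$ with $v\in\Omega^\circ$ and $w\in v+T$, such that each has at most $K$ others within distance $r_0$. Given the two positions, the last condition has probability $1-o(1)$. So the expected number of these pairs is $(1-o(1))nK$. In each of them, both points are on the list of the other.

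There are $nK$ list entries in all, so on average only $o(n)$ arcs join points that are not mutual neighbors. The remaining arcs form a bond percolation with parameter at most $2p$ on a graph of maximum degree at most $K$. Its clusters are dominated by a Galton--Watson tree $\mathcal T$ with Binomial$(K,2p)$ offspring. Adding one edge increases the number of vertices in components of size at least $j$ by at most $2j$. So for every fixed $j$,
$$\E S_n\le j+n\,\PP(\#\mathcal T\ge j)+o(n).$$
Let $n\to\infty$ and then $j\to\infty$.

\subsection{Above the critical dimension.}
Here $\ell\ge L^{-1/(1+\eps)}$, so Case III applies, also to the reduced model of Step 1. That case requires only $\PP(\xi\ge2)>0$. Step 1 therefore gives $S_n\ge(1-e^{-\lambda}-o(1))n$ with high probability, for every $\lambda>0$.

Let $H$ be the set from Lemma \ref{hub}. A point that is not isolated sends an arc, or lies in $H$, or is the head of an arc ending outside $H$. Up to two entries, the list of a sample point is distributed like $N(x)$. So by Lemma \ref{hub} there are on average $o(n)$ points of the last two kinds. Hence $\E S_n\le(1-e^{-\lambda}+o(1))n$, which together with the lower bound proves the theorem. \qed

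\section{The critical window}

Theorem \ref{thm1} and Corollary \ref{cor1} hold in all dimensions, but Theorem \ref{thm2} leaves out $d=(1+o(1))d_*$. A typical point has about $2d\ell$ coordinates within $\ell$ of the boundary, which suggests that $d\ell$ is the right parameter there. We leave this open.
\begin{quote}
\textbf{Question.} Let $K\to\infty$, $K\le\sqrt n$, $Kp\to\lambda$ and $d(K/n)^{1/d}\to\tau\in(0,\infty)$. Does $S_n/n$ converge to a function of $(\lambda,\tau)$ that interpolates between $\vartheta(2\lambda)$ and $1-e^{-\lambda}$?
\end{quote}

\end{document}
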